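\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\dist}{\operatorname{dist}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{How long can a PINN be trained?\\ A sharp Runge phenomenon for the neural tangent kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Yu and Perdikaris described the training of an infinitely wide physics-informed neural network (PINN) by a constant neural tangent kernel. They identified the end point of training with a kernel regression, and proposed loss weights that accelerate convergence. We determine how far such training can be carried before it destroys the solution. Consider a $\tanh$ network of any depth, trained for time $t$ on the Poisson equation with a uniform grid of $n$ cells per side. Up to powers of $n$, it amplifies the forcing by $\exp\Theta((\log t)^{5/2}/n)$, until this factor saturates at $\exp\Theta(n^{2/3})$. For their one-dimensional model problem we find the constants. On $(-1,1)$ there are $C^\infty$ forcings, sampled without noise, for which the fully trained network has zero loss while its error at almost every point is
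\[
\exp\Big[\Big(\tfrac{3}{10}(\pi^4/2)^{1/3}+o(1)\Big)n^{2/3}\Big],
\]
whatever the loss weights. The threshold between convergence and divergence is Gevrey regularity of order $3/2$. Stopping at $\log t=n^{2/5}$ restores convergence for all smooth forcings, as does choosing the collocation points to maximize the determinant of the kernel matrix.
\end{abstract}

\section{Introduction}

A physics-informed neural network \cite{raissi} solves a differential equation by minimizing residuals at finitely many points. Wang, Yu and Perdikaris \cite{wyp} analyzed this minimization with the neural tangent kernel (NTK) of \cite{jacot}. For the one-dimensional Poisson equation they showed, under boundedness assumptions, that the kernel matrix of a wide network is constant on bounded time intervals. Sending the time to infinity then gives a kernel regression, provided the matrix is invertible. They also observed that the matrix is numerically degenerate, and they used its traces to choose loss weights. Later work established positivity of such matrices, convergence to zero loss, and eigenvalue bounds for powers of ReLU; see \cite{gao,lyu,jinwu} and the references there. One might hope to complete this program by showing that a wide PINN, trained to convergence on finer and finer grids, approaches the solution. We show that this is false in the setting of \cite{wyp}, and we quantify the failure.

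It is known that zero loss is not enough. Doum\`eche, Biau and Boyer \cite{dbb} construct minimizing sequences that overfit, and Andersen and Matsubara \cite{am} attribute observed PINN failures to overfitting. The sequences in \cite{dbb} are built by hand, so they do not show that gradient descent selects a bad minimizer. Inconsistency results for kernel interpolation such as \cite{li,haas} rely on noisy labels. For the $\tanh$ kernel on spheres, eigenvalues decay faster than any power \cite{murray,hs}, but a sphere has no boundary, and our instability originates at the boundary.

The closest results come from approximation theory. Sobolev kernels have polynomially bounded Lebesgue constants on uniform grids \cite{dms}, whereas Gaussian kernels exhibit a Runge phenomenon \cite{pd}. Platte, Trefethen and Kuijlaars \cite{ptk}, using an inequality of Coppersmith and Rivlin \cite{cr}, proved a general obstruction: a method that recovers analytic functions from $n$ equispaced samples with error $\exp(-cn^\gamma)$, $1/2<\gamma\le1$, has condition number at least $\exp(c'n^{2\gamma-1})$. With the rate $\gamma=2/3$ proved below, their argument gives $\exp(c'n^{1/3})$ for the second derivative of the network. We obtain the true order $\exp\Theta(n^{2/3})$, and we obtain it for the solution itself at interior points. Our contributions are the following.
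\begin{itemize}
\item We determine the order of the amplification exponent at every training time, depth and dimension. Training is polynomially stable if and only if $\log t=O((n\log n)^{2/5})$.
\item For the model problem of \cite{wyp} we compute the leading constant of this exponent.
\item We prove divergence for a fixed smooth forcing, locate the regularity threshold, and transfer the result to finite networks with adaptive loss weights.
\item We prove that two simple changes to the method restore convergence.
\end{itemize}

Section \ref{sec:setting} fixes the setting, and Section \ref{sec:space} describes the function space of the kernel. Sections \ref{sec:stability} and \ref{sec:div} state the main theorems, and Section \ref{sec:practice} gives the remedies. All proofs are in the appendices.

\section{Infinitely wide physics-informed neural networks}
\label{sec:setting}

We use the NTK parameterization of \cite{wyp}, with $L$ hidden layers, $\sigma=\tanh$, and standard normal weights and biases. Put $\Sigma^{(0)}(x,x')=x\cdot x'+1$, and let $Z_l$ be a centered Gaussian process with covariance $\Sigma^{(l-1)}$. The limiting kernel $\Theta$ is given by
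\begin{gather*}
\Sigma^{(l)}(x,x')=\E[\sigma(Z_l(x))\sigma(Z_l(x'))]+1,\qquad
\dot\Sigma^{(l)}(x,x')=\E[\sigma'(Z_l(x))\sigma'(Z_l(x'))],\\
\Theta=\sum_{l=1}^{L+1}\Sigma^{(l-1)}\prod_{l'=l}^{L}\dot\Sigma^{(l')}.
\end{gather*}
The equation to be solved is
\begin{equation}
\Delta u^*=f\ \text{ in }\Omega=(\alpha,\beta)^d,\qquad u^*=0\ \text{ on }\partial\Omega.
\end{equation}
By the \emph{model problem} we mean the case $d=L=1$ with $\Omega\subset[-1,1]$.

Let $h=(\beta-\alpha)/n$ and $X_n=\{\alpha+jh:0\le j\le n\}^d$. Let $\cH$ be the reproducing kernel Hilbert space of $\Theta$ on $\overline\Omega$. The training outputs and the data are
\[
Su=\big(u|_{X_n\cap\partial\Omega},\ \Delta u|_{X_n}\big),\qquad y=\big(0,\ f|_{X_n}\big).
\]
The limiting NTK matrix of the PINN is $\bm K=SS^*$. It is invertible because $\cH$ contains all polynomials (Lemma \ref{lem:global}).

The loss is $\frac12(Su-y)^T\bm W(Su-y)$, where $\bm W$ is any diagonal matrix with entries in $[n^{-C_0},n^{C_0}]$ and $C_0$ is fixed. This includes the trace weights
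\begin{equation}\label{eq:trace}
\lambda_b=\operatorname{Tr}\bm K/\operatorname{Tr}\bm K_{uu},\qquad
\lambda_r=\operatorname{Tr}\bm K/\operatorname{Tr}\bm K_{rr}
\end{equation}
of \cite{wyp}, where $\bm K_{uu}$ and $\bm K_{rr}$ are the boundary and residual blocks. Indeed, $\Theta$ is smooth and $1,|x|^2\in\cH$, so the diagonal entries of $\bm K$ lie between two positive constants.

At infinite width, training is the flow $\dot u_t=-S^*\bm W(Su_t-y)$. Its mean over the initialization is
\begin{equation}
u_t=R_ty,\qquad R_t=S^*\bm K^{-1}(I-e^{-t\bm K\bm W}),\qquad R_\infty=S^*\bm K^{-1}.
\end{equation}
The map $R_\infty$ is the kernel regression of \cite[Section 4]{wyp}. It does not depend on $\bm W$.

\begin{definition}
The amplification factor at $x\in\Omega$ and time $t\in[1,\infty]$ is
\[
\Lambda_n(t,x)=\sup\{|u_t(x)|:\ |f|\le1\}.
\]
\end{definition}

For the exact solution the corresponding supremum is at most $(\beta-\alpha)^2/8$.

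Throughout, $n$ is large, and $c,C>0$ denote constants independent of $n$, $t$ and $\bm W$. We write $A\lesssim B$ for $A\le n^CB$. The singular value decomposition of $\bm W^{1/2}S$, together with $1-e^{-t\lambda}\le\sqrt{t\lambda}$ and $\sqrt{t\lambda}\,e^{-t\lambda}\le1$, gives for all $y$ and all $g\in\cH$
\begin{gather}
|SR_ty|\lesssim|y|,\qquad \|R_ty\|_\cH\lesssim\sqrt t\,|y|,\qquad \|R_tSg\|_\cH\le\|g\|_\cH,\label{eq:size}\\
\|g-R_tSg\|_\cH\le\|g\|_\cH,\qquad |S(g-R_tSg)|\lesssim t^{-1/2}\|g\|_\cH.\label{eq:accuracy}
\end{gather}

\section{The function space of the tanh kernel}
\label{sec:space}

A function is \emph{Gevrey of order $s$} if on each compact set its derivatives of order $k$ are bounded by $C^{k+1}k!^s$. If it also has compact support, its Fourier transform is $O(e^{-c|\xi|^{1/s}})$. A \emph{cutoff} will be a compactly supported Gevrey function of order $4/3$. Bump functions and partitions of unity exist in this class \cite{rodino}. For functions on $\R$ put
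\[
\|v\|_a^2=\frac1{2\pi}\int|\hat v(\xi)|^2e^{a|\xi|^{2/3}}d\xi,\qquad
\kappa(x)=\tfrac32\pi^{2/3}(1+x^2)^{1/3}.
\]
Subadditivity of $|\xi|^{2/3}$ and Young's inequality give $\|\chi v\|_a\le C\|v\|_a$ for every cutoff $\chi$. We identify $u\in\cH$ with its minimum-norm extension to $\R^d$.

The first lemma says that near a point $x$, the norm of $\cH$ behaves like $\|\cdot\|_{\kappa(x)}$.

\begin{lemma}\label{lem:local}
Let $d=L=1$, let $J$ be a compact interval, and let $w,b$ be independent standard normals.
\begin{enumerate}
\item[(i)] If $0<a<\min_J\kappa$ and $\chi$ is a cutoff supported in $J$, then $\|\chi u''\|_a\le C\|u\|_\cH$ for all $u\in\cH$.
\item[(ii)] If $a>\max_J\kappa$, every $\phi$ supported in $J$ with $\|\phi\|_a<\infty$ can be written as $\phi(x)=\E[\rho(w,b)\sigma'(wx+b)]$ with $\E\rho^2\le C\|\phi\|_a^2$. The function $\rho$ depends linearly on $\phi$ and vanishes for $w<1$. In particular, $\|\phi\|_\cH\le C\|\phi\|_a$.
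\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:global}
Let $d$ and $L$ be arbitrary.
\begin{enumerate}
\item[(i)] On each compact set, the derivatives of order $k$ of $u\in\cH$ are bounded by $C^{k+1}k!^{3/2}\|u\|_\cH$.
\item[(ii)] There is $a_1>0$ such that $|\hat\phi(\xi)|\le e^{-a_1|\xi|^{2/3}}$ on $\R^d$ implies $\|\phi\|_\cH\le C$. In particular, $\cH$ contains every function that is Gevrey of order $s<3/2$ near $\overline\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app:space} for both lemmas.
\end{proof}

\section{Analyzing the stability of training}
\label{sec:stability}

\begin{theorem}\label{thm:order}
Fix $d$, $L$ and $x\in\Omega$. For $t\in[1,\infty]$ put $T=\min\{\log t,\,n^{2/3}\}$. Then
\[
c\,\frac{T^{5/2}}n-C\log n\ \le\ \log\big(1+\Lambda_n(t,x)\big)\ \le\ C\,\frac{T^{5/2}}n+C\log n.
\]
The upper bound is uniform in $x$, and $c$ does not depend on $x$.
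\end{theorem}

Thus $\Lambda_n(t_n,x)$ is bounded by a power of $n$ exactly when $\log t_n=O((n\log n)^{2/5})$. For the model problem the constants can be identified.

\begin{theorem}\label{thm:sharp}
In the model problem, let $x_*$ be an endpoint of $\Omega$ nearest to the origin, and put
\[
M=\kappa(x_*)(\pi/h)^{2/3}=\tfrac32\pi^{4/3}(1+x_*^2)^{1/3}h^{-2/3}.
\]
Fix $x\in\Omega$ and let $t_n\in[1,\infty]$.
\begin{enumerate}
\item[(i)] If $\log t_n\le M$ and $\log t_n/(n\log n)^{2/5}\to\infty$, then
\[
\log\Lambda_n(t_n,x)=(1+o(1))\,\frac{(\log t_n)^{5/2}}{5M^{3/2}}.
\]
\item[(ii)] If $\log t_n\ge M$, then $\log\Lambda_n(t_n,x)\ge(\frac15-o(1))M$. If moreover $\alpha=-\beta$, then $\log\Lambda_n(t_n,x)=(\frac15+o(1))M$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:main} for both theorems.
\end{proof}

The idea is as follows. By time $t=e^\tau$, the network can produce frequency $\xi$ with amplitude $\exp\frac12(\tau-\kappa|\xi|^{2/3})$. In the interior, the grid controls all frequencies below $\pi/h$. At an endpoint the samples lie on one side only, and we face a prediction problem. As in the theorem of Szeg\H{o} and Kolmogorov \cite{gs}, what escapes the samples is a geometric mean of the amplitudes. Its logarithm is
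\[
\frac h{2\pi}\int_{-\pi/h}^{\pi/h}\tfrac12\big(\tau-\kappa(x_*)|\xi|^{2/3}\big)_+\,d\xi=\frac{\tau^{5/2}}{5M^{3/2}}\qquad(\tau\le M).
\]
The residual can therefore oscillate with this exponential size between the first few nodes. We show that the oscillations need not cancel in the first moment of the residual. The Green function carries that moment to every interior point.

\begin{remark}\label{rem:any}
The lower bounds use no property of $R_t$ other than \eqref{eq:accuracy}, not even linearity. The first inequality there holds for gradient flow with arbitrary nonnegative weights, which may depend on time and on the data. Suppose such a weight schedule reduces the training residual to $\varepsilon\|g\|_\cH$ for every target $g\in\cH$. Then it obeys our lower bounds with $t=\varepsilon^{-2}$, however quickly it runs.
\end{remark}

\section{Divergence of fully trained PINNs}
\label{sec:div}

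In the definition of $\Lambda_n$, the worst forcing may change with $n$. We now show that a typical fixed forcing attains the same growth. Let $\zeta_k,\zeta_k'$ be independent standard normals, and set
\begin{equation}\label{eq:random}
f(x)=\sum_{k\in\Z^d}\varrho_k\Big(\zeta_k\cos\frac{\pi k\cdot x}{\beta-\alpha}+\zeta_k'\sin\frac{\pi k\cdot x}{\beta-\alpha}\Big).
\end{equation}
Here the $\varrho_k>0$ are summable and satisfy $\log(1/\varrho_k)=o(|k|^{2/3})$. For any $s>3/2$ the choice $\varrho_k=e^{-|k|^{1/s}}$ is allowed, and it makes $f$ almost surely Gevrey of order $s$.

\begin{theorem}\label{thm:div}
Let $u_{\infty,n}=R_\infty y$ be the fully trained network on the grid $X_n$.
\begin{enumerate}
\item[(i)] If $u^*\in\cH$, then $\sup_\Omega|u_{\infty,n}-u^*|\le e^{-cn^{2/3}}\|u^*\|_\cH$. In the model problem the factor can be taken to be $e^{-(3/10-o(1))M}$.
\item[(ii)] For almost every $f$ in \eqref{eq:random} and almost every $x\in\Omega$,
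\[
\log|u_{\infty,n}(x)-u^*(x)|=\log\Lambda_n(\infty,x)+o(n^{2/3})\asymp n^{2/3}.
\]
In particular, for the model problem on $(-1,1)$,
\begin{equation}\label{eq:const}
\lim_{n\to\infty}\frac{\log|u_{\infty,n}(x)-u^*(x)|}{n^{2/3}}=\frac3{10}\Big(\frac{\pi^4}2\Big)^{1/3}\approx1.096.
\end{equation}
\end{enumerate}
\end{theorem}

When $d=1$, part (i) applies to every $f$ that is Gevrey of order $s<3/2$ near $\overline\Omega$. Part (ii) gives counterexamples of every order $s>3/2$.

The next theorem concerns the nonlinear network $u(x,\bm\theta)$ of width $N$. It shows that the divergence does not come from the order of the limits in $N$ and $t$.

\begin{theorem}\label{thm:finite}
In the model problem fix $n$, $f$ and $x$. Let $r=Su(\cdot,\bm\theta)-y$, and train by $\dot{\bm\theta}=-(\partial r/\partial\bm\theta)^T\bm W(t)r$. Assume either that the diagonal weights $\bm W(t)$ stay in a fixed compact subset of $(0,\infty)$, or that they are computed from the current kernel matrix by \eqref{eq:trace}. With probability tending to one as $N\to\infty$, the parameters converge to a point $\bm\theta_\infty$ of zero loss, and
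\[
u(x,\bm\theta_\infty)=u_{\infty,n}(x)+Y_N+o_P(1),\qquad \E Y_N^2\le e^{-cn^{2/3}}.
\]
Hence \eqref{eq:const} holds in probability for finite networks whose widths grow fast enough with $n$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:div} for both theorems.
\end{proof}

\section{Practical insights}
\label{sec:practice}

Loss weights cannot change $R_\infty$, but one can change the stopping time or the collocation points. The second option below adapts the classical Fekete points; see \cite{kst} for their use with kernels.

\begin{proposition}\label{prop:cure}
Let $d=1$, let $L$ be arbitrary, and let $f\in C^\infty(\overline\Omega)$. Each of the following procedures has uniform error $O(n^{-k})$ for every $k$.
\begin{enumerate}
\item[(i)] Train on the uniform grid and stop at $\log t=n^{2/5}$.
\item[(ii)] Choose the $n+1$ residual points in $\overline\Omega$ to maximize $\det\bm K$, and train to $t=\infty$.
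\end{enumerate}
In case (ii) the amplification factor is at most $(n+1)(\beta-\alpha)^2/8$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:cure}.
\end{proof}

\section{Discussion}

On uniform grids, convergence of the training error in \cite{wyp} cannot be strengthened to convergence of the fully trained network for all smooth data. No improvement of the weighting rule changes this. Our results are asymptotic and we report no experiments. The training times in the Poisson experiments of \cite{wyp} are far below the unstable range. The obstruction matters for convergence guarantees, and for solvers that remove the slow convergence: in exact arithmetic, one minimum-norm Gauss--Newton step on the linearized model produces $R_\infty y$.

Several questions remain. What is the constant at $t=\infty$ on an asymmetric interval such as $(0,1)$, where we have the order and the lower bound $M/5$? What are the constants for deep networks? Does a fixed set of random collocation points behave like a grid? How small can the width be in Theorem \ref{thm:finite}?

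\begin{thebibliography}{99}
\bibitem{raissi} M. Raissi, P. Perdikaris, G. E. Karniadakis. Physics-informed neural networks. \emph{J. Comput. Phys.} 378, 2019.
\bibitem{wyp} S. Wang, X. Yu, P. Perdikaris. When and why PINNs fail to train: A neural tangent kernel perspective. arXiv:2007.14527.
\bibitem{jacot} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{gao} Y. Gao, Y. Gu, M. Ng. Gradient descent finds the global optima of two-layer physics-informed neural networks. \emph{ICML}, 2023.
\bibitem{lyu} Z. Lyu. Checkable NTK positivity and finite-width gradient descent for scalar- and vector-valued PINNs with strong-form, weak-form, and nonlocal linear constraints. arXiv:2610.04357.
\bibitem{jinwu} B. Jin, L. Wu. On the extreme eigenvalues of the Gram matrix in physics-informed neural networks for the Poisson equation. arXiv:2608.22426.
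\bibitem{dbb} N. Doum\`eche, G. Biau, C. Boyer. On the convergence of PINNs. arXiv:2305.01240.
\bibitem{am} N. T. Andersen, T. Matsubara. PINNs failure modes are overfitting. arXiv:2605.30910.
\bibitem{li} Y. Li, H. Zhang, Q. Lin. Kernel interpolation generalizes poorly. arXiv:2303.15809.
\bibitem{haas} M. Haas, D. Holzm\"uller, U. von Luxburg, I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. arXiv:2305.14077.
\bibitem{murray} M. Murray, H. Jin, B. Bowman, G. Mont\'ufar. Characterizing the spectrum of the NTK via a power series expansion. arXiv:2211.07844.
\bibitem{hs} D. Holzm\"uller, M. Sch\"olpple. Beyond ReLU: How activations affect neural kernels and random wide networks. arXiv:2506.22429.
\bibitem{dms} S. De Marchi, R. Schaback. Stability of kernel-based interpolation. \emph{Adv. Comput. Math.} 32, 2010.
\bibitem{pd} R. Platte, T. Driscoll. Polynomials and potential theory for Gaussian radial basis function interpolation. \emph{SIAM J. Numer. Anal.} 43, 2005.
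\bibitem{ptk} R. Platte, L. N. Trefethen, A. Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. \emph{SIAM Rev.} 53, 2011.
\bibitem{cr} D. Coppersmith, T. Rivlin. The growth of polynomials bounded at equally spaced points. \emph{SIAM J. Math. Anal.} 23, 1992.
\bibitem{rodino} L. Rodino. \emph{Linear Partial Differential Operators in Gevrey Spaces}. World Scientific, 1993.
\bibitem{gs} U. Grenander, G. Szeg\H{o}. \emph{Toeplitz Forms and Their Applications}. University of California Press, 1958.
\bibitem{kst} T. Karvonen, S. S\"arkk\"a, K. Tanaka. Kernel-based interpolation at approximate Fekete points. \emph{Numer. Algorithms} 87, 2021.
\bibitem{im} B. Irie, S. Miyake. Capabilities of three-layered perceptrons. \emph{IEEE Int. Conf. Neural Networks}, 1988.
\bibitem{cob} L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
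\end{thebibliography}

\appendix

\section{Proofs of Lemmas \ref{lem:local} and \ref{lem:global}}
\label{app:space}

\begin{proof}[Proof of Lemma \ref{lem:local}(i)]
We have $\chi u''=(\chi u)''-2(\chi'u)'+\chi''u$, and $a$ may be increased slightly. It therefore suffices to bound $\|\chi u\|_a$. The formula for $\Theta$ gives
\[
u(x)=c_0+\E\big[\rho_0\,\sigma(wx+b)+(\rho_1+\rho_2x)\,\sigma'(wx+b)\big],\qquad c_0^2+\textstyle\sum_i\E\rho_i^2=\|u\|_\cH^2.
\]
Let $F(x)$ be $\sigma(wx+b)$ or $\sigma'(wx+b)$. Since $x\chi$ is also a cutoff, Cauchy--Schwarz reduces the claim to
\begin{equation}\label{eq:goal}
\E|\widehat{\chi F}(\xi)|^2\le C\xi^2e^{-a'|\xi|^{2/3}}\quad\text{for some $a'>a$ and all large $|\xi|$.}
\end{equation}

Let $\gamma$ be the minimum of $1+z^2$ on the real $2\delta$-neighborhood of $J$. Choose $\delta>0$ and $\lambda\in(2/\pi,1)$ so that $a':=\frac32\lambda\pi^{2/3}\gamma^{1/3}>a$. Both $\sigma$ and $\sigma'$ are bounded on $\{|\operatorname{Im}z|\le\lambda\pi/2\}\cup\{|\operatorname{Re}z|\ge1\}$. Put $\ell=\sqrt{w^2+b^2}$. Then $F$ is holomorphic and uniformly bounded on the complex $r$-neighborhood of $J$ whenever
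\[
r\le\min\{\delta,\ \lambda\pi\sqrt\gamma/(2\ell)\}.
\]
Indeed, if $\dist(-b/w,J)\le2\delta$, then $\ell\ge|w|\sqrt\gamma$, and $wz+b$ stays in the strip. Otherwise $wz+b$ stays in the strip when $|w|\le1/\delta$, and $|\operatorname{Re}(wz+b)|\ge1$ when $|w|>1/\delta$.

For large $|\xi|$ take $r=\min\{\frac12a'|\xi|^{-1/3},\lambda\pi\sqrt\gamma/(2\ell)\}$ and $k=\lfloor r|\xi|\rfloor$. The Leibniz rule and Cauchy's estimates give
\[
|(\chi F)^{(k)}|\le Ck!\,r^{-k}\sum_{j\le k}(Cr)^jj!^{1/3}\le Ck!\,r^{-k},
\]
because $rk^{1/3}=O(|\xi|^{-1/9})$. Hence $|\widehat{\chi F}(\xi)|\le Ck!(r|\xi|)^{-k}\le C|\xi|e^{-r|\xi|}$. The variable $\ell$ has density $\ell e^{-\ell^2/2}$, and the AM--GM inequality gives
\[
\frac{\ell^2}2+\frac{\lambda\pi\sqrt\gamma|\xi|}\ell\ge(1-\lambda)\frac{\ell^2}2+a'|\xi|^{2/3}.
\]
So $\E e^{-2r|\xi|}\le Ce^{-a'|\xi|^{2/3}}$, which proves \eqref{eq:goal}.
\end{proof}

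\begin{proof}[Proof of Lemma \ref{lem:local}(ii)]
We represent $\phi$ by deconvolution, as in \cite{im}, but use a different range of $w$ for each frequency band. Let $J'$ be the closed $\delta$-neighborhood of $J$ and $\gamma=\max_{J'}(1+z^2)$. Choose $\delta$ so that $a':=\frac32\pi^{2/3}\gamma^{1/3}<a$.

Let $\psi_j(x)=e^{-jx^2}\sin(jx)/(\pi x)$. Its Fourier transform is the convolution of $1_{[-j,j]}$ with the $\mathcal N(0,2j)$ density. Gaussian tail bounds give
\begin{equation}\label{eq:band}
|\hat\psi_j(\xi)-\hat\psi_{j-1}(\xi)|\le Ce^{-s^2/(8j)},\qquad s=\big||\xi|-j\big|.
\end{equation}
Fix a large $j_0$. Put $\phi_{j_0}=\phi*\psi_{j_0}$, and $\phi_j=\phi*(\psi_j-\psi_{j-1})$ for $j>j_0$. These functions are entire, and their sum converges uniformly to $\phi$ on $\R$.

The Fourier transform of $\sigma'(wx)$ is $\pi\xi/(w^2\sinh(\pi\xi/2w))$. Consequently, for $w>0$,
\[
\phi_j(x)=\int_\R\Big(\frac{w^2}{2\pi}\int_{-\pi/2w}^{\pi/2w}\phi_j(z+iy)\,dy\Big)\sigma'(w(x-z))\,dz.
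\]
Let $w_j=1+(\pi j/\gamma)^{1/3}$. Average this identity over $w\in[w_j,w_j+1]$, substitute $b=-wz$, and divide the coefficient by the Gaussian density. This gives $\phi_j(x)=\E[\rho_j\sigma'(wx+b)]$ with
\[
\E\rho_j^2\le Cw_j\sup_{|y|\le\pi/2w_j}\int_\R|\phi_j(z+iy)|^2e^{(w_j+1)^2(1+z^2)/2}\,dz.
\]

For $z\notin J'$, the formula for $\psi_j$ yields
\[
|\phi_j(z+iy)|\le C\|\phi\|_{L^1}\exp\big(-(j-1)\dist(z,J)^2+Cj^{2/3}\big).
\]
Here $1+z^2\le C\dist(z,J)^2$ and $w_j^2=O(j^{2/3})$. If $j_0$ is large, this part of the integral is at most $Ce^{-cj}\|\phi\|_a^2$.

The integral over $J'$ is at most $C\|\phi\|_a^2$ when $j=j_0$. For $j>j_0$, Plancherel's theorem and \eqref{eq:band} bound it by
\[
C\|\phi\|_a^2\,\sup_\xi\exp\Big(\frac{\gamma(w_j+1)^2}2+\frac{\pi|\xi|}{w_j}-a|\xi|^{2/3}-\frac{s^2}{4j}\Big).
\]
We have $|\xi|\le j+s$ and $|\xi|^{2/3}\ge j^{2/3}-s^{2/3}$. Moreover,
\[
\frac{\gamma(w_j+1)^2}2+\frac{\pi j}{w_j}=a'j^{2/3}+O(j^{1/3}),\qquad
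\sup_{s\ge0}\Big(as^{2/3}+\frac{\pi s}{w_j}-\frac{s^2}{4j}\Big)=O(j^{1/2}).
\]
The exponent is therefore at most $-(a-a')j^{2/3}+O(j^{1/2})$. So $\rho=\sum_j\rho_j$ converges in $L^2$ and has the stated properties. The last assertion of the lemma follows from $\Theta\succeq\dot\Sigma^{(1)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:global}]
(i) Consider kernels having a smooth feature map $\Phi$ with $\|\partial_e^k\Phi\|\le C^{k+1}k!^{3/2}$ on compact sets, for all unit vectors $e$. This class contains $\Sigma^{(0)}$ and the constant kernel. It is closed under sums and, by the Leibniz rule for tensor products, under products.

Suppose it contains $\Sigma^{(l-1)}$. Write $Z=Z_l$ and let $F\in\{\sigma,\sigma'\}$, so that $|F^{(r)}|\le C^{r+1}r!$ on $\R$. For $k\ge1$, Fa\`a di Bruno's formula reads
\[
\frac{\partial_e^kF(Z)}{k!}=\sum_{r=1}^k\frac{F^{(r)}(Z)}{r!}\sum_{\substack{k_1+\dots+k_r=k\\k_i\ge1}}\ \prod_{i=1}^r\frac{\partial_e^{k_i}Z}{k_i!}.
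\]
For centered Gaussian variables, H\"older's inequality gives $\|\prod_{i=1}^r Y_i\|_2\le(2^rr!)^{1/2}\prod_i\|Y_i\|_2$. Also $r!\prod_ik_i!\le k!$. Each of the $2^{k-1}$ terms thus has $L^2$ norm at most $C^kk!^{1/2}$. Hence $\Sigma^{(l)}$ and $\dot\Sigma^{(l)}$ belong to the class, and by induction so does $\Theta$. This bounds the directional derivatives of $u\in\cH$. Polarization bounds the mixed derivatives at the cost of a factor $k^k/k!\le3^k$.

(ii) Let $m(x)=\prod_{l=2}^L\E\sigma'(Z_l(x))>0$. The Gaussian mean of a bounded function is analytic in the variance. By induction, each $\Sigma^{(l)}(x,x)$ is real analytic, and so is $m$. The Schur product theorem gives $\Theta(x,x')\succeq m(x)m(x')\dot\Sigma^{(1)}(x,x')$.

It thus suffices to bound $\tilde\phi=\chi\phi/m$ in the space of $\dot\Sigma^{(1)}$ on $\overline\Omega$, where $\chi$ is a cutoff equal to one there. Since $\chi/m$ is a cutoff, $\tilde\phi$ satisfies the same Fourier bound as $\phi$, up to a constant. Fourier inversion in polar coordinates gives
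\[
\tilde\phi(x)=\E_eF_e(e\cdot x),\qquad \hat F_e(r)=c_d|r|^{d-1}\widehat{\tilde\phi}(re),
\]
with $e$ uniform on the sphere. Choose a cutoff $\chi_1$ equal to one at all values $e\cdot x$ with $x\in\overline\Omega$, and supported in an interval $J$. Take $a_1>\max_J\kappa$. Then $\|\chi_1F_e\|_{a_1}\le C$, so Lemma \ref{lem:local}(ii) represents $\chi_1F_e$ using only $w\ge1$. On that range, the density of the length of a standard Gaussian vector in $\R^d$ is at least $ce^{-w^2/2}$. Changing the density of $w$ and averaging over $e$ gives $\tilde\phi(x)=\E[\rho(\bm w,b)\sigma'(\bm w\cdot x+b)]$ on $\overline\Omega$, with $\bm w\sim\mathcal N(0,I_d)$ and $\E\rho^2\le C$.
\end{proof}

\section{Proofs of Theorems \ref{thm:order} and \ref{thm:sharp}}
\label{app:main}

We first solve a sampling problem on a half-line, and then transfer the answer to $\cH$. Fix $a>0$ and let $h$ be small. Put
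\[
M_a=a(\pi/h)^{2/3},\qquad q_a(\tau)=\frac{\tau^{5/2}}{5M_a^{3/2}}\qquad(0\le\tau\le M_a).
\]
The function $\tau/2-q_a(\tau)$ is increasing on this range, and
\begin{equation}\label{eq:q}
q_a(\tau)\le\tau/5,\qquad \tau/2-q_a(\tau)\le3M_a/10.
\end{equation}

On $[-\pi,\pi]$ let $\omega(\theta)=\frac12(\tau-M_a|\theta/\pi|^{2/3})_+$. Its mean is $q=q_a(\tau)$. Define the outer function
\[
D(z)=\exp\Big(\frac1{2\pi}\int_{-\pi}^\pi\frac{e^{i\theta}+z}{e^{i\theta}-z}\,\omega(\theta)\,d\theta\Big).
\]
Since $\omega$ is H\"older continuous on the circle, $D$ is continuous on the closed disc. It satisfies $|D|\ge1$ and $|D(e^{i\theta})|=e^{\omega(\theta)}$, and its Taylor coefficients are real.

For $0\le s<1$, the number $\log D(-s)$ is the mean of $\omega(\theta)(1-s^2)/|e^{i\theta}+s|^2$. This Poisson kernel has mean one, is at least $(1-s)/(1+s)$, and increases with $|\theta|$, while $\omega$ decreases. Chebyshev's integral inequality therefore gives
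\begin{equation}\label{eq:D}
(1-2s)q\le\log D(-s)\le q.
\end{equation}
We also need the identity
\begin{equation}\label{eq:cut}
\frac1{2\pi}\int_{-\pi}^\pi D(e^{i\theta})e^{i\theta(y+1)}d\theta=-\frac{\sin\pi y}\pi\int_0^1D(-s)s^y\,ds,\qquad y\ge0.
\end{equation}
It is immediate when $D$ is replaced by a monomial, and it follows for $D$ by uniform polynomial approximation.

\begin{lemma}\label{lem:sampling}
If $\|v\|_a<\infty$ and $0\le\tau\le M_a$, then
\begin{align}
\sup_{x\ge0}|v(x)|&\le Ce^{q_a(\tau)}\Big[\Big(\sum_{j\ge0}|v(jh)|^2\Big)^{1/2}+h^{-1/2}e^{-\tau/2}\|v\|_a\Big],\label{eq:half}\\
\sup_{x\in\R}|v(x)|&\le C\Big[\Big(\sum_{j\in\Z}|v(jh)|^2\Big)^{1/2}+h^{-1/2}e^{-M_a/2}\|v\|_a\Big].\label{eq:whole}
\end{align}
\end{lemma}

\begin{proof}
Let $V$ be the Fourier transform of $y\mapsto v(hy)$. Then
\[
\frac1{2\pi}\int|V(\theta)|^2e^{M_a|\theta/\pi|^{2/3}}d\theta=h^{-1}\|v\|_a^2.
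\]
The part of $v(h\,\cdot)$ with frequencies $|\theta|>\pi$ has Sobolev $H^1$ norm at most $Ch^{-1/2}e^{-M_a/2}\|v\|_a$. This norm controls its supremum and the $\ell^2$ norm of its integer samples. So it suffices to treat the remaining part, $v_1(y)=\frac1{2\pi}\int_{-\pi}^\pi Ve^{i\theta y}d\theta$. Parseval's identity gives \eqref{eq:whole}.

Now fix $y\ge0$, and use normalized measure on the circle. Split the Fourier series of $D(e^{i\theta})e^{i\theta y}$ as $P+Q$, where $Q$ contains the negative indices. By \eqref{eq:cut} and \eqref{eq:D}, the coefficient of index $-k$ has modulus at most $e^q/(\pi k)$. Thus $\|Q\|_2\le e^q$.

Since $1/D$ is bounded and holomorphic, $P/D=e^{i\theta y}-Q/D$ has a Fourier series $\sum_{j\ge0}c_je^{ij\theta}$, and $\|c\|_{\ell^2}\le1+e^q$. Hence
\[
v_1(y)=\sum_{j\ge0}c_jv_1(j)+\frac1{2\pi}\int_{-\pi}^\pi\frac VD\,Q\,d\theta.
\]
The definition of $\omega$ gives $\|V/D\|_2\le h^{-1/2}e^{-\tau/2}\|v\|_a$. Cauchy--Schwarz yields \eqref{eq:half}.
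\end{proof}

The next lemma shows that the exponent in \eqref{eq:half} is attained even after integration against a Green function. For $\mu\ge0$ write $s_\mu(x)=\sinh(\mu x)/\mu$, with $s_0(x)=x$.

\begin{lemma}\label{lem:moment}
Fix $\mu\ge0$, $\eta\in(0,1)$, and a cutoff $0\le\chi\le1$ equal to one on $[-\varepsilon,\varepsilon]$. For small $h$ and $0\le\tau\le(1-\eta)M_a$, there is a real function $v$ supported in $\operatorname{supp}\chi$ such that
\[
\|v\|_a\le Ce^{\tau/2},\qquad |v(jh)|\le1\ \ (j\ge0),\qquad \int_0^\infty s_\mu v\,dx\ge h^4e^{q_a(\tau)}-C.
\]
\end{lemma}

\begin{proof}
Let $\theta_0=\pi(\tau/M_a)^{3/2}$, and define
\[
v(x)=\chi(x)U(x/h),\qquad U(y)=-\frac1{2\pi}\int_{-\theta_0}^{\theta_0}D(e^{i\theta})e^{i\theta(y+1)}d\theta.
\]
For $|\theta|\le\theta_0$ we have $|D|^2e^{M_a|\theta/\pi|^{2/3}}=e^\tau$, which gives the norm bound. On the rest of the circle $|D|=1$. So \eqref{eq:cut}, with $s=e^{-p}$, gives
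\begin{equation}\label{eq:U}
\Big|U(y)-\frac{\sin\pi y}\pi\int_0^\infty D(-e^{-p})e^{-p(y+1)}dp\Big|\le1,\qquad y\ge0.
\end{equation}
In particular $|v(jh)|\le1$.

Since $\theta_0\le\pi(1-\eta)^{3/2}$, the Poisson kernel at $-e^{-p}$ is at most $Cp$ on the support of $\omega$. Thus $\log D(-e^{-p})\le Cpq$. As $q=O(h^{-2/3})$, the range $p\le p_0:=h^{5/6}$ contributes $O(1)$ to \eqref{eq:U}. Therefore
\[
\int_0^\infty s_\mu v\,dx=O(1)+\frac{h^2}\pi\int_{p_0}^\infty D(-e^{-p})e^{-p}I(p)\,dp,
\]
where
\[
I(p)=\int_0^\infty\chi(hy)\,\frac{s_\mu(hy)}h\,\sin(\pi y)\,e^{-py}\,dy.
\]
Without the factor $\chi$, this integral equals
\[
\frac{2\pi p}{((p-\mu h)^2+\pi^2)((p+\mu h)^2+\pi^2)}.
\]
For $p\ge p_0$ and small $h$, inserting $\chi$ changes it by at most $\int_{\varepsilon/h}^\infty ye^{-py/2}dy\le16p^{-2}e^{-\varepsilon p/(4h)}$. Since $p/h\ge h^{-1/6}$, it follows that $I(p)\ge cp/(1+p)^4>0$ for all $p\ge p_0$.

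The integrand is thus positive, and we may keep only the range $0\le p-\log(1/h)\le1$. There \eqref{eq:D} gives $D(-e^{-p})\ge e^{q-1}$. This range contributes at least $ch^3\log^{-3}(1/h)\,e^q\ge h^4e^q$.
\end{proof}

\begin{lemma}\label{lem:upper}
There is $a_->0$ such that, for $u\in\cH$ and $0\le\tau\le M_{a_-}$,
\[
\sup_\Omega|u|\lesssim e^{q_{a_-}(\tau)}\big(|Su|+e^{-\tau/2}\|u\|_\cH\big).
\]
In the model problem, any $a_-\in(0,\kappa(x_*))$ is allowed.
\end{lemma}

\begin{proof}
By the maximum principle, it suffices to bound $u$ on $\partial\Omega$ and $\Delta u$ on $\overline\Omega$.

Let $v$ be the restriction of $u$ or $\Delta u$ to an axis-parallel line meeting $\overline\Omega$. Take two cutoffs that sum to one on $[\alpha,\beta]$, one vanishing on $[\beta,\infty)$ and the other on $(-\infty,\alpha]$. By Lemma \ref{lem:global}(i), there is $a_0>0$ with $\|\chi v\|_{a_0}\le C\|u\|_\cH$ for both cutoffs and all such lines. Applying \eqref{eq:half} from each endpoint gives
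\[
\sup_{[\alpha,\beta]}|v|\lesssim e^{q_{a_0}(\tau)}\Big(\max_{0\le j\le n}|v(\alpha+jh)|+e^{-\tau/2}\|u\|_\cH\Big).
\]
Apply this in one coordinate after another, to $\Delta u$ on the cube and to $u$ on each face. The total factor is at most $e^{dq_{a_0}(\tau)}$, so $a_-=d^{-2/3}a_0$ works.

In the model problem, use three cutoffs that sum to one on $[\alpha,\beta]$. Two are supported in small neighborhoods of the endpoints, on which $\kappa>a_-$. For these, Lemma \ref{lem:local}(i) and \eqref{eq:half} bound $\chi u''$ as required. The third is supported in $\Omega$, where $\kappa\ge2^{-1/3}\kappa(x_*)>\frac35a_-$. For it, Lemma \ref{lem:local}(i) and \eqref{eq:whole} give
\[
\sup|\chi u''|\lesssim|Su|+e^{-3M_{a_-}/10}\|u\|_\cH.
\]
This is enough by \eqref{eq:q}.
\end{proof}

\begin{lemma}\label{lem:lower}
\begin{enumerate}
\item[(i)] There is $a_+\ge a_-$ with the following property. Fix $x\in\Omega$ and $\eta\in(0,1)$. For $0\le\tau\le(1-\eta)M_{a_+}$, there is $g\in\cH$ with
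\[
g|_{\partial\Omega}=0,\qquad \max_{X_n}|\Delta g|\le1,\qquad \|g\|_\cH\le Ce^{\tau/2},\qquad |g(x)|\ge n^{-5}e^{q_{a_+}(\tau)}-C.
\]
In the model problem, any $a_+>\kappa(x_*)$ is allowed.
\item[(ii)] If $|f|\le1$, there is $g\in\cH$ with $Sg=y$ and $\|g\|_\cH\le e^{Cn^{2/3}}$. In the model problem one can achieve $\|g\|_\cH\lesssim e^{M_a/2}$ for any $a>\max_{\overline\Omega}\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\psi(x)=\prod_{i=2}^d\sin\frac{\pi(x_i-\alpha)}{\beta-\alpha}$ and $\mu=\pi\sqrt{d-1}/(\beta-\alpha)$. Given $v$ supported in a compact interval $J$, solve $\phi''-\mu^2\phi=v$ on $\R$ with $\phi(\alpha)=\phi(\beta)=0$. Then $g_v=\phi(x_1)\psi$ vanishes on $\partial\Omega$, and $\Delta g_v=v(x_1)\psi$. We claim that
\begin{equation}\label{eq:solve}
\|g_v\|_\cH\le C\|v\|_a
\end{equation}
if $a\ge2a_1$, and in the model problem also if $a>\max_J\kappa$.

Let $e_1,e_2$ be a basis of solutions of the homogeneous equation. Choose cutoffs $\chi_1,\chi_2$ supported in $J$ with $\int\chi_ie_j=\delta_{ij}$. The function $v_0=v-\sum_i(\int ve_i)\chi_i$ is orthogonal to $e_1$ and $e_2$. Hence $v_0=\phi_0''-\mu^2\phi_0$ for some $\phi_0$ supported in $J$, with $\|\phi_0\|_{L^2}\le C\|v_0\|_{L^2}$. Since $|\hat\phi_0|\le|\hat v_0|$ for $|\xi|\ge1$, we get $\|\phi_0\|_a\le C\|v\|_a$.

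The difference $\phi-\phi_0$ is a combination of four fixed Gevrey functions of order $4/3$, with coefficients $O(\|v\|_a)$. Lemma \ref{lem:global}(ii) therefore bounds $(\phi-\phi_0)\psi$. In the model problem, Lemma \ref{lem:local}(ii) bounds $\phi_0$. In general, write $\phi_0$ as a cutoff times itself and use Cauchy--Schwarz to get $|\hat\phi_0(\xi)|\le C\|\phi_0\|_ae^{-a|\xi|^{2/3}/2}$. After $\psi$ is multiplied by a cutoff in $x_2,\dots,x_d$, Lemma \ref{lem:global}(ii) bounds $\phi_0\psi$. This proves \eqref{eq:solve}.

(i) In general take $a_+=\max\{a_-,2a_1\}$. Let $J=[\alpha-2\varepsilon,\alpha+2\varepsilon]$ with $\alpha+2\varepsilon<x_1$. In the model problem, reflection lets us assume $x_*=\alpha$, and we take $\varepsilon$ so small that $\max_J\kappa<a_+$. Let $v$ be given by Lemma \ref{lem:moment} with $a=a_+$, translated to $\alpha$ and supported in $J$. Green's formula gives
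\[
\phi(x_1)=-\frac{s_\mu(\beta-x_1)}{s_\mu(\beta-\alpha)}\int_\alpha^\infty s_\mu(z-\alpha)v(z)\,dz.
\]
Since $\psi(x)>0$, the function $g=g_v$ has all four properties.

(ii) Write $\sinc z=\sin(\pi z)/(\pi z)$. In the model problem, take a cutoff $\chi$ equal to one on $\overline\Omega$ and supported in an interval $J$ with $\max_J\kappa<a$. Let $v(x)=\chi(x)\sum_{z\in X_n}f(z)\sinc((x-z)/h)$. The sum has spectrum in $[-\pi/h,\pi/h]$, so $\|v\|_a\lesssim e^{M_a/2}$. Now take $g=g_v$.

In general, let $B(z)=\frac12z_1^2\prod_{i=1}^d\sinc^4z_i$. This function is integrable and has spectrum in $[-4\pi,4\pi]^d$. On $\Z^d$ it satisfies $B=0$ and $\Delta B=1_{\{0\}}$. Hence $g(x)=h^2\sum_{z\in X_n}f(z)B((x-z)/h)$ satisfies $Sg=y$. Its Fourier transform is bounded by $C$ and supported in $|\xi|\le Cn$, so Lemma \ref{lem:global}(ii) applies.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:order} and \ref{thm:sharp}]
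\emph{Upper bounds.} Let $|f|\le1$. If $\log t\le M_{a_-}$, then \eqref{eq:size} and Lemma \ref{lem:upper} with $\tau=\log t$ give
\[
\sup_\Omega|u_t|\lesssim e^{q_{a_-}(\log t)}.
\]
For every $t$, Lemma \ref{lem:lower}(ii) and \eqref{eq:size} give $\sup_\Omega|u_t|\le C\|u_t\|_\cH\le e^{Cn^{2/3}}$. Since $M_{a_-}\asymp n^{2/3}$, these two estimates prove the upper bound of Theorem \ref{thm:order}.

In the model problem take $a_-<\kappa(x_*)<a_+$. If $\log t\le M$, then $\|u_t\|_\cH\lesssim e^{M_{a_+}/2}$ by \eqref{eq:size}. If $\alpha=-\beta$, then $\max_{\overline\Omega}\kappa=\kappa(x_*)$, and Lemma \ref{lem:lower}(ii) gives the same bound for all $t$. In either case, for $\log t>M_{a_-}$ we use Lemma \ref{lem:upper} with $\tau=M_{a_-}$ to get
\[
\sup_\Omega|u_t|\lesssim\exp\big(M_{a_-}/5+(M_{a_+}-M_{a_-})/2\big).
\]
Letting $a_\pm\to\kappa(x_*)$ after $n\to\infty$ proves the upper bounds of Theorem \ref{thm:sharp}.

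\emph{Lower bounds.} Following the strategy of \cite{ptk}, we apply the method to a function that is small on the grid, large at $x$, and still recovered accurately. Put $\tau=\min\{\log t,M_{a_-}\}$, and take $g$ from Lemma \ref{lem:lower}(i) at the level $(1-\eta)\tau$. The vector $Sg$ is admissible data in the definition of $\Lambda_n$. By \eqref{eq:accuracy} and Lemma \ref{lem:upper},
\[
|g(x)-R_tSg(x)|\lesssim e^{q_{a_-}(\tau)-\eta\tau/2}.
\]
Let $\nu=(a_-/a_+)^{3/2}(1-\eta)^{5/2}$, so that $q_{a_+}((1-\eta)\tau)=\nu q_{a_-}(\tau)$. Then
\[
\Lambda_n(t,x)\ge n^{-5}e^{\nu q_{a_-}(\tau)}-n^Ce^{q_{a_-}(\tau)-\eta\tau/2}-C.
\]
By \eqref{eq:q}, the first exponent exceeds the second by at least $\delta\tau$, where $\delta=\eta/2-(1-\nu)/5$.

Suppose $\delta>0$. When $\tau$ exceeds a large multiple of $\log n$, the second term is at most half the first. For smaller $\tau$ we have $q_{a_-}(\tau)\le1$. In both cases,
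\[
\log(1+\Lambda_n(t,x))\ge\nu q_{a_-}(\tau)-C\log n.
\]
The choice $\eta=1/2$ gives $\delta\ge1/20$ and proves Theorem \ref{thm:order}.

In the model problem fix any small $\eta>0$. Since $(1-\eta)^{5/2}>1-5\eta/2$, we have $\delta>0$ when $a_\pm$ are close enough to $\kappa(x_*)$. Let $n\to\infty$, then $a_\pm\to\kappa(x_*)$, and finally $\eta\to0$. The hypotheses on $t_n$ make the term $C\log n$ negligible, and Theorem \ref{thm:sharp} follows.
\end{proof}

\section{Proofs of Theorems \ref{thm:div} and \ref{thm:finite}}
\label{app:div}

\begin{proof}[Proof of Theorem \ref{thm:div}]
(i) The error $u^*-R_\infty Su^*$ is annihilated by $S$ and has norm at most $\|u^*\|_\cH$. Apply Lemma \ref{lem:upper} with $\tau=M_{a_-}$.

(ii) Fix $x$ and write $u_{\infty,n}(x)=\sum_{z\in X_n}c_zf(z)$. Then $\sum_z|c_z|=\Lambda:=\Lambda_n(\infty,x)$. The variable $u_{\infty,n}(x)$ is centered Gaussian. Keeping only $k\in\{0,\dots,2n-1\}^d$ and using the discrete Parseval identity, we bound its variance below:
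\[
\sum_k\varrho_k^2\Big|\sum_zc_ze^{i\pi k\cdot z/(\beta-\alpha)}\Big|^2\ge e^{-o(n^{2/3})}(2n)^d\sum_zc_z^2\ge e^{-o(n^{2/3})}\Lambda^2.
\]
A centered Gaussian is smaller in modulus than $n^{-2}$ times its standard deviation with probability at most $n^{-2}$. By Borel--Cantelli, almost surely for all large $n$,
\[
e^{-o(n^{2/3})}\Lambda\le|u_{\infty,n}(x)|\le\Lambda\sup|f|.
\]
The value $u^*(x)$ does not depend on $n$. Theorems \ref{thm:order} and \ref{thm:sharp} now give the claims almost surely for this $x$, and Fubini's theorem completes the proof. On $(-1,1)$ we have $h=2/n$ and $M=\frac32(\pi^4/2)^{1/3}n^{2/3}$, which gives the constant in \eqref{eq:const}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
We use a lazy training argument \cite{cob}, with a Lyapunov function that does not depend on the weights. Here $n$ is fixed and constants may depend on it.

Apart from the output bias, $u(x,\bm\theta)$ and each coordinate of $Su(\cdot,\bm\theta)$ have the form $N^{-1/2}\sum_{i=1}^NG(\bm\theta_i)$. Here $\bm\theta_i\in\R^3$, and the derivatives of $G$ grow polynomially. With probability tending to one, all initial parameters are at most $\log N$ in modulus. On the ball $|\bm\theta-\bm\theta(0)|\le\log N$, the Hessians are then block diagonal with norm at most $(\log N)^C/\sqrt N$.

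Let $\bm k=S\Theta(x,\cdot)$. By the Hessian bound and the law of large numbers, the empirical versions of $\bm K$ and $\bm k$ are within $o_P(1)$ of their limits, uniformly on the ball. In particular, the weights \eqref{eq:trace} also stay in a fixed compact subset of $(0,\infty)$. While the trajectory remains in the ball, $\dot r=-(\bm K+o_P(1))\bm Wr$, and so
\[
\frac d{dt}\,r^T\bm K^{-1}r=-2r^T\bm Wr+o_P(1)|r|^2\le-c|r|^2.
\]
Thus $r$ decays exponentially, and $\int|r|\,dt\le C|r(0)|=O_P(1)$. Since $|\dot{\bm\theta}|\le C|r|$, with probability tending to one the trajectory never leaves the ball and converges to a point of zero loss.

Put $\bm p=\int_0^\infty\bm Wr\,dt$ and $u^{\rm in}=u(\cdot,\bm\theta(0))$. Integration in time gives
\[
r(0)=\bm K\bm p+o_P(1),\qquad u(x,\bm\theta_\infty)=u^{\rm in}(x)-\bm k^T\bm p+o_P(1).
\]
Eliminating $\bm p$ yields the stated formula, with $Y_N=u^{\rm in}(x)-\bm k^T\bm K^{-1}Su^{\rm in}$. For every $N$, the process $u^{\rm in}$ is centered with covariance $\Sigma^{(1)}\preceq\Theta$. So $\E Y_N^2$ is at most the squared norm of the functional $g\mapsto g(x)-R_\infty Sg(x)$ on $\cH$. By Lemma \ref{lem:upper} with $\tau=M_{a_-}$, this is at most $e^{-cn^{2/3}}$, with $c$ independent of $n$.
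\end{proof}

\section{Proof of Proposition \ref{prop:cure}}
\label{app:cure}

\begin{proof}
Extend $u^*$ to a function in $C_c^\infty(\R)$ and truncate its Fourier transform to $|\xi|\le\sqrt n$. Subtract an affine function to restore the boundary values, and call the result $g$. Then $\|u^*-g\|_{C^2(\overline\Omega)}=O(n^{-k})$ for every $k$. Lemma \ref{lem:global}(ii) gives $\|g\|_\cH\le e^{Cn^{1/3}}$. For either procedure,
\[
\sup_\Omega|u_t-u^*|\le\big(1+\sup_x\Lambda_n(t,x)\big)\|u^*-g\|_{C^2(\overline\Omega)}+\sup_\Omega|g-R_tSg|.
\]

(i) Theorem \ref{thm:order} gives $\Lambda_n\lesssim1$. By \eqref{eq:accuracy} and Lemma \ref{lem:upper} with $\tau=n^{2/5}$, the last term is $\lesssim e^{-n^{2/5}/2}\|g\|_\cH$. This proves the claim.

(ii) The maximum of $\det\bm K$ is attained and positive, so the points $x_0,\dots,x_n$ are distinct. Let $k_z\in\cH$ represent the functional $u\mapsto u''(z)$. Let $V_j$ be the span of the representers of all training outputs except $k_{x_j}$. As a function of $x_j$, the determinant is proportional to $\dist(k_{x_j},V_j)^2$. Therefore
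\[
\dist(k_z,V_j)\le\delta_j:=\dist(k_{x_j},V_j)\qquad(z\in\overline\Omega).
\]
The cardinal function $\ell_j$ of the node $x_j$ is orthogonal to $V_j$ and has norm $1/\delta_j$. Hence $|\ell_j''|\le1$. Since $\ell_j$ vanishes at both endpoints, $|\ell_j|\le(\beta-\alpha)^2/8$. Summing over $j$ bounds the amplification factor.

The error $g-R_\infty Sg$ is orthogonal to every $V_j$, so in the same way it is bounded by $C\|g\|_\cH\min_j\delta_j$. For $1\le m\le n$, some $m+1$ nodes lie in an interval of length $Cm/n$. The coefficients $c_j$ of the divided difference on these nodes satisfy $|c_j|\ge(Cm/n)^{-m}$. Applied to $u''$, this divided difference is at most $\sup|u^{(m+2)}|/m!$ in modulus. Lemma \ref{lem:global}(i) thus gives $\|\sum_jc_jk_{x_j}\|_\cH\le C^mm^{m/2}$, and so
\[
\min_j\delta_j\le(Cm^{3/2}/n)^m.
\]
Taking $m=\lfloor cn^{2/3}\rfloor$ with $c$ small makes this at most $e^{-m}$, which completes the proof.
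\end{proof}

\end{document}
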